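# Observability of Sensorless Induction Drives at Non-Zero Supply Frequency: An Exact Condition and a Sharp Distortion Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensorless induction machine is commonly said to be observable whenever its supply frequency is not zero. This paper determines how far this rule holds globally, for the unsaturated machine with known parameters, an unlimited observation time, and continuous periodic voltages that vanish on no interval. Any such voltage with zero mean is sufficient if the load torque is constant or has a known sign. It is also sufficient if the electrical speed stays within $\pm1/\tau_r$, where $\tau_r$ is the rotor time constant, and this speed bound is optimal. When the load is an arbitrary unknown function of time, a necessary and sufficient condition on the voltage is obtained. A balanced sinusoid satisfies it at every angular frequency $\omega_v\neq0$, but its margin shrinks at high frequency. As $\omega_v\to\infty$, the smallest voltage unbalance that admits two indistinguishable periodic motions is asymptotic to $\lambda_*/(2\tau_r\omega_v)$. The constant $\lambda_*$ does not depend on the machine, lies between $0.5$ and $0.921$, and also governs the tolerance to each harmonic.

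## 1 Introduction

A sensorless drive reconstructs the rotor flux and speed from the stator voltages and currents. For the induction machine (IM), this is known to fail under a DC supply. The usual design rule is therefore to keep the supply frequency away from zero.

Koteich, Duc, Maloum and Sandou [6] support this rule with a rank computation. They prove that the IM is locally weakly observable when the rotor flux is non-zero and

$$\frac{d}{dt}\arctan(\tau_r\omega_e)+\omega_s\neq0, \tag{1}$$

where $\omega_e$ is the electrical rotor speed. Their closing statement on the IM is that a non-zero stator voltage frequency guarantees observability.

Two gaps separate (1) from that statement. First, (1) is local. Second, $\omega_s$ is the angular velocity of the *rotor flux*. It equals the voltage frequency in balanced steady state, but in general it depends on the unknown motion, and hence on the load. The present paper asks what can be guaranteed from the voltage alone.

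### 1.1 State-of-the-art of induction drives observability

Local conditions along a given trajectory are derived in [3, 11, 6]. The zero-frequency obstruction is extended to general magnetic models in [1], and its removal by signal injection in a saturated machine is studied in [4].

The closest earlier work is that of Ibarra-Rojas, Moreno and Espinosa-Pérez [5]. They describe the indistinguishable trajectories of the IM by a differential equation on a manifold, and deduce that no observer converges along all trajectories. Li, Chiasson, Bodson and Tolbert [8] show that the speed satisfies two polynomial equations with measurable coefficients, and use them to recover it at non-zero stator frequency. Pyrkin et al. [10] construct a globally convergent observer for a constant load, under excitation assumptions on signals generated along the trajectory. For permanent magnet machines, indistinguishable solutions are counted in [2, 7].

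These results concern a given trajectory, or the existence of some unfavorable input. No characterization of the periodic voltages that make the IM observable along *every* motion was found in the literature, nor any bound on the distortion that such a voltage tolerates.

### 1.2 Paper contribution

For continuous periodic voltages that vanish on no interval, the following results are proved.

1. With the constant-load model of [6], every zero-mean voltage gives global observability. The same holds for varying loads of known sign, and for arbitrary loads if $|\omega_e|\le1/\tau_r$. This speed bound cannot be improved (Theorem 3.1).
2. With arbitrary loads, global observability fails if and only if the voltage admits a periodic motion, with nowhere vanishing flux, along which (1) fails at every instant (Theorem 4.2). In this sense the test of [6] is exact.
3. With arbitrary loads, a balanced sinusoid of any non-zero frequency gives global observability. At each frequency, however, some unbalanced sinusoids do not (Propositions 4.4 and 4.5).
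4. With arbitrary loads, the smallest relative amplitude of a harmonic of order $n\neq0,1$ that destroys this guarantee is
$$\bigl(\lambda_*+o(1)\bigr)\frac{n^2}{|n-1|\,\tau_r\omega_v}\qquad(\omega_v\to\infty).$$
This is Theorem 5.4. It follows from a graphical criterion for small distortions of general shape (Theorem 5.3).

Section 2 presents the model and an introductory example. Restricted and arbitrary loads are studied in Sections 3 and 4, and distorted supplies in Section 5.

The machine is assumed to be unsaturated, its parameters known, and its currents and voltages measured exactly on $[0,\infty)$. The use of the speed-free stator equation is standard [9], and treating the speed as an unknown signal is in the spirit of [2]. The comparison and monotone iteration arguments are classical tools.

## 2 Indistinguishable trajectories of induction machines

### 2.1 IM model

The model is that of [6]. Stationary-frame vectors are written as complex numbers, with $j^2=-1$, and time is measured in units of $\tau_r=L_r/R_r$. Let $\sigma=1-M^2/(L_sL_r)$ and $L_\sigma=\sigma L_s$. The stator current, rotor flux, speed, stator voltage and resistant torque are scaled as

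$$i=L_\sigma\mathcal I_s,\quad \psi=\frac{M}{L_r}\Psi_r,\quad w=\tau_r\omega_e,\quad u=\tau_r\mathcal V_s,\quad \ell=\frac{\tau_r^2p}{J}T_r .$$

The model becomes

$$\frac{d}{dt}(i+\psi)=u-\mu i,\qquad \dot\psi=\kappa i-(1-jw)\psi, \tag{2}$$

$$\dot w=m\operatorname{Im}(\bar\psi\, i)-\ell, \tag{3}$$

with positive constants $\mu=\tau_rR_s/L_\sigma$, $\kappa=(1-\sigma)/\sigma$ and $m=\tau_r^2p^2/(JL_\sigma)$. An angular frequency $\omega_v$ becomes $\nu=\tau_r\omega_v$.

**Definition 2.1 (Universal supply).** A *supply* is a continuous $P$-periodic function $u$ that does not vanish identically on any interval. A *trajectory* is a $C^1$ solution $(i,\psi,w)$ of (2)–(3) on $[0,\infty)$, for some continuous load $\ell$. Two distinct trajectories with the same $u$ and the same $i$ form an *indistinguishable pair*; their loads may differ. A supply is *universal* if it admits no such pair.

Since (3) can be read as the definition of $\ell$, any $C^1$ speed profile is allowed. Multiplying a supply by a non-zero complex constant therefore does not affect its universality.

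The currents and fluxes are bounded along every trajectory, because

$$\frac12\frac{d}{dt}\bigl(\kappa|i+\psi|^2+\mu|\psi|^2\bigr)=\kappa\operatorname{Re}\bigl(\bar u\,(i+\psi)\bigr)-\kappa\mu|i|^2-\mu|\psi|^2 .$$

The *reference flux* $\xi$ of a supply is given by the unique $P$-periodic solution of the linear system

$$\frac{d}{dt}(\iota+\xi)=u-\mu\iota,\qquad\dot\xi=\kappa\iota-2\xi. \tag{4}$$

This system is exponentially stable. Its transfer function from $u$ to $\xi$ is

$$\mathcal T(s)=\frac{\kappa}{(s+\mu)(s+2)+\kappa s}.$$

### 2.2 Indistinguishable and singular trajectories

Up to a non-zero constant, the determinant computed in [6] is $\operatorname{Im}(\bar O\dot O)$, where $O=(1+jw)\psi$. Condition (1) says that $O$ rotates. A trajectory is called *singular* if $\psi$ never vanishes and $O$ keeps a constant direction.

**Lemma 2.2.** *Up to the order of their two members, the indistinguishable pairs of a supply are exactly*

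$$i=d\,(i_x+ji_y),\qquad\psi_\pm=d\,(x\pm\delta+jy),\qquad w_\pm=\frac{x\mp\delta}{y}. \tag{5}$$

*Here $d$ is a complex constant with $|d|=1$, $\delta>0$ is a constant, and the real functions $i_x,i_y,x$ and $y>0$ satisfy, with $u=d\,(u_x+ju_y)$,*

$$\frac{d}{dt}(i_x+x)=u_x-\mu i_x,\qquad\dot x=\kappa i_x-2x, \tag{6}$$

$$\frac{d}{dt}(i_y+y)=u_y-\mu i_y,\qquad\dot y=\kappa i_y-y+\frac{x^2-\delta^2}{y}. \tag{7}$$

*The same formulas with $\delta=0$ give exactly the singular trajectories.*

**Proof.** For an indistinguishable pair, (2) shows that $\psi_+-\psi_-$ is a constant $2\delta d$, with $\delta\ge0$, and that

$$(1-jw_+)\psi_+=(1-jw_-)\psi_- .$$

Suppose that $\delta=0$. Then $w_+\ne w_-$ on some interval. On this interval $\psi_\pm=0$, hence $i=0$ and $u=0$, which is excluded. So $\delta>0$.

Write $\psi_\pm$ as in (5). After division by $d$, the real and imaginary parts of the last equality give

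$$(w_--w_+)y=2\delta,\qquad (w_++w_-)\delta=(w_--w_+)x .$$

Thus $y$ never vanishes, and $w_\pm$ are given by (5). Exchanging the two trajectories changes $d$ into $-d$, so $y>0$ can be assumed.

For a singular trajectory, let $jd$ be the direction of $O$ and write $\psi=d(x+jy)$. Then $\bar dO=(x-wy)+j(y+wx)$. Hence $x=wy$ and $y(1+w^2)>0$, which is (5) with $\delta=0$.

In both cases, (5) gives

$$(1-jw_\pm)\psi_\pm=d\Bigl[2x+j\Bigl(y-\frac{x^2-\delta^2}{y}\Bigr)\Bigr].$$

So (2) is equivalent to (6)–(7). This also proves the converse statements. ∎

Given $d$, the reference flux is written

$$\xi=d\,(\zeta+j\eta),\qquad\rho=|\xi| .$$

System (6) is one real component of (4). Therefore $x-\zeta\to0$ as $t\to\infty$, and $x=\zeta$ if the trajectory is $P$-periodic.

### 2.3 Introductory example

Fix $\delta>0$. Let $x$ be a real $P$-periodic trigonometric polynomial with zero mean and with mean square $1+\delta^2$. Set

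$$d=1,\qquad y=1,\qquad\kappa i_x=\dot x+2x,\qquad\kappa i_y=1+\delta^2-x^2, \tag{8}$$

and define $u$ by (6)–(7). This is a non-zero trigonometric polynomial with zero mean. Under this supply, the speeds $x-\delta$ and $x+\delta$ are indistinguishable.

For instance, take $x=\sqrt{2(1+\delta^2)}\,\sin\nu t$. One stator axis is then fed with a pure sinusoid of frequency $\nu$, and the other with a pure sinusoid of frequency $2\nu$. Both $\nu$ and the speed gap $2\delta$ can be arbitrarily large.

## 3 Observability analysis under restricted load or speed

In the example, the speed oscillates. The next result shows what any zero-mean example must require of the speed and of the load.

**Theorem 3.1.** *Under a supply with zero mean, every indistinguishable pair has the following properties:*

1. $\limsup_{t\to\infty}\max(|w_+|,|w_-|)>1$;
2. *$\ell_++\ell_-$ takes both positive and negative values on every half-line $[t_0,\infty)$.*

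*For every period $P$, the constant $1$ in the first property is the best possible.*

**Proof.** Let $\langle\cdot\rangle$ denote the time average on $[0,\infty)$. Since $i_y$ and $y$ are bounded, averaging (7) gives $\langle i_y\rangle=0$, and then

$$\langle N\rangle=0,\qquad\text{where } N=y+\frac{\delta^2-x^2}{y}. \tag{9}$$

*Property 1.* Let $W=\max(|w_+|,|w_-|)=(|x|+\delta)/y$. Then

$$N=y(1-W^2)+2\delta W,\qquad W\ge\frac{\delta}{\sup y}.$$

If $\limsup W\le1$, then $\liminf N>0$, which contradicts (9).

*Property 2.* Take the half-sum of the two equations (3), and use $\kappa i_x=\dot x+2x$:

$$\Bigl(\frac1y+\frac{my}{\kappa}\Bigr)\dot x=\Bigl(\frac{\dot y}{y^2}+mi_y-\frac{2my}{\kappa}\Bigr)x-\frac{\ell_++\ell_-}{2}.$$

This has the form $\dot x=\alpha_1x-\alpha_2(\ell_++\ell_-)$, with continuous coefficients and $\alpha_2>0$.

Suppose that $\ell_++\ell_-$ is non-negative, or non-positive, on a half-line. Then $x\exp(-\int\alpha_1)$ is monotone there, so $x$ is eventually non-negative or eventually non-positive. Since $x-\zeta\to0$, the periodic function $\zeta$ does not change sign. By (4) it has zero mean, so $\zeta=0$ and $x\to0$. For large $t$ this gives $N\ge2\sqrt{\delta^2-x^2}\to2\delta$, which again contradicts (9).

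*Optimality.* In (8), take for $x$ a rescaled Fejér mean of a symmetric square wave. The ratio of its maximum modulus to its root mean square tends to $1$ as its order grows. With $\delta$ small, the largest speed $\max|x|+\delta$ is then arbitrarily close to $1$. ∎

**Remark 3.2.** Under a zero-mean supply, the currents therefore determine the trajectory within each of the following classes:

- constant load, which is the model of [6];
- $\ell\ge0$, or likewise $\ell\le0$;
- $|\omega_e|\le1/\tau_r$.

No steady-state assumption is needed. A known viscous friction can be added to (3), since it only changes $\alpha_1$.

## 4 Observability analysis under arbitrary load

### 4.1 The test system

For a supply and a direction $d$, the *test system* is

$$\dot h=\kappa(\chi-h)+E(t,h),\qquad\dot\chi=\mu(h-\chi), \tag{10}$$

on the domain $y:=h+\eta>0$, where

$$E(t,h)=\frac{\rho^2-h^2}{h+\eta}=2\eta-y+\frac{\zeta^2}{y}.$$

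The function $E$ is decreasing in $h$. The first equation of (10) can also be written

$$\dot y=B-(1+\kappa)y+\frac{\zeta^2}{y},\qquad B=\dot\eta+2\eta+\kappa(\chi+\eta). \tag{11}$$

The change of variables

$$h=y-\eta,\qquad\chi=h+i_y-\operatorname{Im}(\bar d\iota) \tag{12}$$

turns (7) into the test system, with $\zeta^2$ replaced by $x^2-\delta^2$ in (11).

Each right-hand side in (10) is increasing in the other variable. Kamke's comparison principle [12] therefore applies. A pair satisfying (10) with $\le$ in place of $=$ stays componentwise below a solution if it starts below it. The symmetric statement holds for $\ge$.

A *subsolution* is a bounded, piecewise $C^1$ pair on a half-line $[t_0,\infty)$ that satisfies (10) with $\le$, has only downward jumps, and has $\inf y>0$.

**Lemma 4.1.** *If the test system has a subsolution, it has a $P$-periodic solution. Every $P$-periodic solution satisfies*

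$$\min\rho\le h\le\max\rho,\qquad\min\rho\le\chi\le\max\rho,\qquad\int_0^PE(t,h)\,dt=0. \tag{13}$$

**Proof.** Choose a constant $h_1>\max\rho$ that bounds both components of the subsolution. The constant pair $(h_1,h_1)$ satisfies (10) with $\ge$. The solution $X$ starting from it at time $t_0$ therefore stays between this pair and the subsolution, and exists for all later times.

Since $X(t_0+P)\le X(t_0)$, comparison shows that $X(t+nP)$ is non-increasing in $n$. These solutions are bounded, with $y$ bounded away from zero. Their limit is thus a $P$-periodic solution.

Now consider any $P$-periodic solution. At an extremum of $\chi$ one has $\chi=h$, so $\min h\le\chi\le\max h$. At a maximum of $h$, it follows that $E\ge0$, hence $h\le\rho$. At a minimum of $h$, one has $E\le0$, hence $|h|\ge\rho$. Since $h>-\eta\ge-\rho$, this means $h\ge\rho$. Integrating both equations of (10) over a period gives the last identity. ∎

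### 4.2 Observability condition

**Theorem 4.2.** *For any supply, the following statements are equivalent.*

- *(a) The supply is not universal.*
- *(b) For some direction $d$, the test system has a $P$-periodic solution.*
- *(c) The supply admits a $P$-periodic singular trajectory.*
- *(d) For every sufficiently small $\delta>0$, the supply admits a $P$-periodic indistinguishable pair with $|\psi_+-\psi_-|=2\delta$.*

**Proof.** Lemma 2.2 and (12) show that (b) and (c) are equivalent. Clearly (d) implies (a).

*(a) implies (b).* Write the pair in the variables (12). For large $t$, one has $x^2-\delta^2\le\zeta^2-\delta^2/2$. The function $y$ may approach zero, so it is replaced by $\hat y=(y^2+y_0^2)^{1/2}$. Since $B$ is bounded, the constant $y_0>0$ can be chosen such that

$$y_0\sup|B|+(1+\kappa)y_0^2\le\delta^2/2 .$$

Then, for large $t$,

$$\hat y\,\frac{d\hat y}{dt}=By-(1+\kappa)y^2+x^2-\delta^2\le B\hat y-(1+\kappa)\hat y^2+\zeta^2 .$$

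Moreover $\dot\chi=\mu(h-\chi)\le\mu(\hat y-\eta-\chi)$. By (11), the pair $(\hat y-\eta,\chi)$ is a subsolution, and Lemma 4.1 applies.

*(b) implies (d).* Let $(\tilde h,\tilde\chi)$ solve the linearization of (10) along the periodic solution. Since $\partial E/\partial h\le-1$,

$$\frac12\frac{d}{dt}\bigl(\mu\tilde h^2+\kappa\tilde\chi^2\bigr)\le-\kappa\mu(\tilde h-\tilde\chi)^2-\mu\tilde h^2 .$$

Both Floquet multipliers therefore have modulus less than $1$. By the implicit function theorem applied to the period map, a $P$-periodic solution with $y>0$ persists when $\zeta^2$ is replaced by $\zeta^2-\delta^2$ in (11), for small $\delta$. Lemma 2.2 with $x=\zeta$ gives the pair. ∎

**Remark 4.3.** In (d), the speeds and the loads are continuous and periodic. The speed gap $2\delta/y$ is bounded away from zero. Thus, under a non-universal supply, no observer of the flux or of the speed converges for all bounded loads.

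### 4.3 Balanced and unbalanced supplies

**Proposition 4.4.** *The balanced supply $u=Ue^{j\nu t}$ is universal for all $U\ne0$ and $\nu\ne0$.*

**Proof.** The reference flux runs around a circle of radius $\rho>0$ centered at the origin. By (13), a periodic solution of the test system would have $h=\rho$. For every $d$, there is an instant at which $\eta=-\rho$. This contradicts $h+\eta>0$, and Theorem 4.2 applies. ∎

**Proposition 4.5.** *Let $U\neq0$, $\nu>0$ and $0<\varepsilon<1$. The supply $u=U(e^{j\nu t}+\varepsilon e^{-j\nu t})$ is not universal if*

$$\nu\varepsilon>(1-\varepsilon)\bigl(1+(1+\kappa)\varepsilon\bigr). \tag{14}$$

*For every $\nu>0$, this holds when $\varepsilon$ is close enough to $1$.*

**Proof.** Since $|\mathcal T(j\nu)|=|\mathcal T(-j\nu)|$, the reference flux runs once per period around an ellipse centered at the origin. After scaling,

$$\rho^2=1+\varepsilon^2+2\varepsilon\cos(2\nu t+\text{const}),\qquad\rho_0:=\min\rho=1-\varepsilon .$$

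The maximum of $-\dot\rho/\rho$ is $2\nu\varepsilon/(1-\varepsilon^2)$. Let it be reached at $t_*$, and choose $d$ such that $\zeta(t_*)=0$ and $\eta(t_*)=-\rho(t_*)$. Then $\dot\eta(t_*)=-\dot\rho(t_*)$. With the constant $\chi=\rho_0$, condition (14) gives, at $t_*$,

$$B=-\dot\rho-2\rho-\kappa(\rho-\rho_0)\ge2\rho\Bigl[\frac{\nu\varepsilon}{1-\varepsilon^2}-1-\frac{\kappa\varepsilon}{1+\varepsilon}\Bigr]>0 .$$

Let $I=\{t:\eta(t)\le-\rho_0/2\}$. Modulo the period, this set is compact and $\zeta$ vanishes on it only at $t_*$. For a small constant $y_0\in(0,\rho_0/2)$, it follows that

$$B-(1+\kappa)y_0+\zeta^2/y_0\ge0\quad\text{on }I .$$

Set $h=\max(\rho_0,\,y_0-\eta)$, so that $y\ge y_0$. On the intervals where $h=\rho_0$, one has $\dot h=0\le E$. On the other intervals, $t\in I$ and $y=y_0$, so (11) holds with $\le$. Finally, $\dot\chi=0\le\mu(h-\chi)$. Thus $(h,\chi)$ is a subsolution, and Lemma 4.1 and Theorem 4.2 apply. ∎

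**Remark 4.6.** The machine of [6] has $\tau_r\approx68.9$ ms and $1+\kappa\approx7.47$. Condition (14) is met by an unbalance of 7% at 50 Hz, and of 1.3% at 200 Hz. These voltages contain a single frequency, and their vector never stops rotating.

## 5 Observability analysis of distorted supplies

Proposition 4.5 shows that the tolerated unbalance is at most of order $1/\nu$. This section gives the matching lower bound and the exact constant.

### 5.1 The concept of observability region

At high frequency, the passage of the test system near $y=0$ is described by an equation that contains no machine parameter:

$$G'=a-F(s,G),\qquad F(s,G)=\frac{4G}{2G+s^2},\qquad Y:=G+\frac{s^2}{2}>0. \tag{15}$$

The function $F=2-s^2/Y$ is non-decreasing and concave in $G$. With $q=2-a$, the equation reads $Y'=s-q+s^2/Y$.

**Lemma 5.1.** *Let $a<1$. For $K>0$, the solution $G_K$ of (15) with $G_K(0)=K$ exists on $\mathbb R$. Put $G_0=\lim_{K\downarrow0}G_K$ and $H_K=G_K-as$. For every $K\ge0$, one has $H_K=O(\ln|s|)$ at infinity, and the limit*

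$$\Lambda_K(a)=\lim_{S\to\infty}\bigl[H_K(-S)-H_K(S)\bigr]=\lim_{S\to\infty}\int_{-S}^SF(s,G_K)\,ds$$

*is finite. Moreover, $\Lambda_K(a)\to\Lambda_0(a)$ as $K\to0$, and $\Lambda_0$ is concave on $(-\infty,1)$.*

**Proof.** For $v>0$, the following bounds hold:

$$Y(v)\ge\frac{v^2}{\max(2,q)},\qquad Y(-v)\ge qv+\frac{q-1}{2q}v^2. \tag{16}$$

Indeed, $Y(v)$ solves $dY/dv=v-q+v^2/Y$, and $Y(-v)$ solves $dY/dv=v+q-v^2/Y$. The right-hand sides of (16) satisfy these equations with $\le$, and lie below $Y$ near $v=0$.

Since $q>1$, (16) bounds $F$ independently of $K$. This gives global existence. The solutions increase with $K$, so $G_0$ exists. By dominated convergence, the identity

$$H_K(s)=K-\int_0^sF(\cdot,G_K)$$

holds also for $K=0$.

The following estimates at infinity are uniform for bounded $K$. First, $G_K=O(|s|)$. Hence $F=2G_K/Y=O(1/|s|)$, and $H_K=O(\ln|s|)$. Therefore

$$F=\frac{4G_K}{s^2}\Bigl(1-\frac F2\Bigr)=\frac{4a}{s}+O\Bigl(\frac{\ln|s|}{s^2}\Bigr).$$

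The odd term cancels in the symmetric integral. The limit defining $\Lambda_K$ thus exists uniformly in $K$, and $\Lambda_K\to\Lambda_0$.

Finally, take two values of $a$ and the same $K>0$. Let $\tilde a$ be a convex combination of these values, and $\tilde G$ the same combination of the two solutions. The concavity of $F$ gives $\tilde G'\ge\tilde a-F(s,\tilde G)$. The solution for $\tilde a$ therefore lies below $\tilde G$ for $s>0$, and above it for $s<0$. Hence $\Lambda_K$ is concave, and so is $\Lambda_0$. ∎

The *observability region* is the open convex set

$$\Omega=\{(a,b):\ a<1,\ b<\Gamma(a)\},\qquad\Gamma=\frac{\Lambda_0}{4\pi}.$$

The constant $\lambda_*$ is the distance from the origin to the complement of $\Omega$.

**Lemma 5.2.** *Let $z_0=2.4048\ldots$ be the first positive zero of the Bessel function $\mathrm J_0$. Then $\Gamma(0)=z_0^2/(2\pi)$, $\Gamma(a)\to-\infty$ as $a\uparrow1$, and*

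$$\frac12<\lambda_*\le\frac{z_0^2}{2\pi}<0.921 .$$

The proof is given in Appendix A.

### 5.2 Distortion threshold

Fix the machine, and let $\nu\to\infty$ along a sequence. Consider supplies of period $2\pi/\nu$ whose reference fluxes are

$$\xi(t)=U_\nu e^{j\nu t}\Bigl(1+\frac{f_\nu(\nu t)}{\nu}\Bigr), \tag{17}$$

where $U_\nu\ne0$ and the $2\pi$-periodic functions $f_\nu$ converge in $C^2$ to $f$. Let $r=\operatorname{Re}f$. The *distortion locus* is the closed curve

$$a(\beta)=-r'(\beta),\qquad b(\beta)=\frac1{2\pi}\int_0^\pi\frac{r(\beta+\phi)+r(\beta-\phi)-2r(\beta)}{1-\cos\phi}\,d\phi .$$

**Theorem 5.3.** *If the distortion locus lies in $\Omega$, the supplies (17) are universal for all large $\nu$. If it has a point outside the closure of $\Omega$, they are non-universal for all large $\nu$.*

For an integer $n\ne0,1$, let $\varepsilon_n(\nu)$ be the infimum of $|\varepsilon|$ over the complex numbers $\varepsilon$ for which $e^{j\nu t}+\varepsilon e^{jn\nu t}$ is not universal.

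**Theorem 5.4.** *For every machine and every integer $n\ne0,1$,*

$$\lim_{\nu\to\infty}\nu\,\varepsilon_n(\nu)=\lambda_*\frac{n^2}{|n-1|}.$$

*In particular, the critical unbalance $\varepsilon_{-1}$ is asymptotic to $\lambda_*/(2\tau_r\omega_v)$.*

Both theorems rest on an estimate over one period.

### 5.3 Analysis of one supply period

Scale (17) so that $U_\nu=1$. The polar angle $\vartheta$ of $\xi$ satisfies

$$c:=\nu/\dot\vartheta=1+O(1/\nu).$$

The change of variable $\nu t\mapsto\vartheta$ tends to the identity in $C^2$. Hence $\rho=1+r_\nu(\vartheta)/\nu$, where $r_\nu\to r$ in $C^2$.

Take $d=je^{j\beta_\nu}$ and $\phi=\vartheta-\beta_\nu$, so that $\zeta=\rho\sin\phi$ and $\eta=-\rho\cos\phi$. One period is parametrized by $s=\nu\phi\in[-\pi\nu,\pi\nu]$, with $dt=c\,ds/\nu^2$. Put

$$Q=\nu^2(1-\cos\phi),\qquad D=\nu\bigl[r_\nu(\beta_\nu+\phi)-r_\nu(\beta_\nu)\bigr],$$

$$G=\nu^2(h-\rho),\qquad Y=\nu^2y=G+\rho Q,\qquad H=G+D=\nu^2\bigl(h-\rho|_{s=0}\bigr).$$

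For a given continuous function $k$, the scalar equation $\dot h=k+E(t,h)$ becomes

$$H'=ck-F_\nu,\qquad F_\nu=-cE=\frac{c\,(2\rho+G/\nu^2)\,G}{G+\rho Q}. \tag{18}$$

**Lemma 5.5.** *Suppose that $\beta_\nu\to\beta$ with $a:=a(\beta)<1$, that $\sup|k|=O(1/\nu)$, and that $0<K_\nu\to K\in[0,\infty)$. For large $\nu$, the solution of (18) with $G(0)=K_\nu$ exists on $[-\pi\nu,\pi\nu]$, with $Y>0$. It satisfies $\sup|H|=O(\sqrt\nu)$ and*

$$\int_{-\pi\nu}^{\pi\nu}F_\nu\,ds\longrightarrow\Lambda_K(a)-4\pi b(\beta). \tag{19}$$

**Proof.** *Step 1: a fixed interval $[-S,S]$.* In terms of $Y$, the equation is

$$Y'=B_\nu-\frac{cY}{\nu^2}+\frac{R_\nu}{Y}, \tag{20}$$

where $R_\nu=c\rho^2\nu^2\sin^2\phi$ and

$$B_\nu=c(\dot\eta+2\eta+k)=-r_\nu'\cos\phi+\nu\rho\sin\phi-2c\rho\cos\phi+ck .$$

Uniformly on $[-S,S]$, one has $B_\nu\to s-q$, $R_\nu/s^2\to1$, $\rho Q\to s^2/2$ and $D\to-as$. If $K>0$, continuous dependence shows that the solution exists on this interval for large $\nu$, and that $H\to H_K$ uniformly.

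If $K=0$, compare $Y$ with the solution $\tilde Y\ge Y$ of (20) that has a fixed initial value $K'>0$.

- For $s>0$, the term $R_\nu/Y$ prevents $Y$ from reaching zero. The right-hand side of (20) decreases in $Y$, so $\tilde Y-Y\le K'$.
- For $s<0$, the right-hand side equals $-q+o(1)<-1$ on the line $Y=-s$. Hence $Y>|s|$ on $[-S,0]$ for large $\nu$. In this region, the derivative of the right-hand side with respect to $Y$ has modulus at most $2$. So $\tilde Y-Y\le K'e^{2S}$.

Let $\nu\to\infty$ and then $K'\to0$. In all cases, the solution exists on $[-S,S]$, it is bounded there uniformly in $\nu$, and $H(\pm S)\to H_K(\pm S)$.

*Step 2: the rest of the period.* Take $S$ large. By Lemma 5.1 and Step 1, $|H(\pm S)|<\sqrt S$ for large $\nu$. For $S\le|s|\le\pi\nu$, one has

$$|D|\le C|s|,\qquad Q\ge s^2/5,\qquad1/\nu\le\pi/|s| .$$

Here and below, the constants do not depend on $S$ or $\nu$. As long as $|H|\le\sqrt{|s|}$, it follows that $G=O(|s|)$, that $Y\ge s^2/10$, and that

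$$F_\nu=\frac{2G}{Q}\Bigl(1+O\bigl(|s|^{-1}\bigr)\Bigr)=-\frac{2D}{Q}+O\bigl(|s|^{-3/2}\bigr). \tag{21}$$

Then $|H'|\le C/|s|<1/(2\sqrt{|s|})$, provided that $S$ is large enough. The bound $|H|<\sqrt{|s|}$ therefore persists up to $|s|=\pi\nu$. This proves existence and the bound on $H$.

*Step 3: the integral.* By (18) and Step 1, the integral of $F_\nu$ over $[-S,S]$ tends to $H_K(-S)-H_K(S)$. By (21), the integral over the rest of the period is

$$-2\int_{S/\nu}^\pi\frac{r_\nu(\beta_\nu+\phi)+r_\nu(\beta_\nu-\phi)-2r_\nu(\beta_\nu)}{1-\cos\phi}\,d\phi+O(S^{-1/2}).$$

The integrand is uniformly bounded, so the first term tends to $-4\pi b(\beta)$. Letting $S\to\infty$ gives (19). ∎

**Proof of Theorem 5.3.** *Locus inside $\Omega$.* Suppose that the supplies are non-universal along a subsequence. By Theorem 4.2, the test system has periodic solutions $(h,\chi)$ for some angles $\beta_\nu$. Along a further subsequence, $\beta_\nu\to\beta$.

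By (13), the function $k=\kappa(\chi-h)$ is $O(1/\nu)$, and $F_\nu$ has zero integral along $h$. Keep this $k$, and consider the solution of (18) with initial value $K_\nu=\min(G(0),1/\nu)$. This value is positive because $G(0)=Y(0)$.

This second solution lies below the periodic one, and $F_\nu$ is increasing in $G$. Its integral of $F_\nu$ is therefore at most zero. By Lemma 5.5 with $K=0$, the same integral tends to

$$4\pi\bigl[\Gamma(a(\beta))-b(\beta)\bigr]>0 .$$

This is a contradiction.

*Locus not inside the closure of $\Omega$.* There is an angle $\beta$ such that

$$a(\beta)<1,\qquad b(\beta)>\Gamma(a(\beta)).$$

This is immediate if the exterior point has $a<1$. Otherwise, note that $a(\cdot)$ vanishes somewhere, so it takes all values in $[0,1)$. Since $b(\cdot)$ is bounded and $\Gamma(a)\to-\infty$ as $a\uparrow1$, such an angle exists again.

Choose $K>0$ with $\Lambda_K(a(\beta))<4\pi b(\beta)$. Apply Lemma 5.5 with $\beta_\nu=\beta$, $K_\nu=K$ and $k=-\nu^{-5/4}$. By (18),

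$$H(\pi\nu)-H(-\pi\nu)\longrightarrow4\pi b(\beta)-\Lambda_K(a(\beta))>0 .$$

Thus $h$ ends the period above its initial value, and its periodic repetition has only downward jumps.

Take the constant $\chi=\min h$. The oscillation of $h$ is $O(\nu^{-3/2})$, so $k\le\kappa(\chi-h)$ for large $\nu$. Also $\dot\chi=0\le\mu(h-\chi)$. Hence $(h,\chi)$ is a subsolution. By Lemma 4.1 and Theorem 4.2, the supply is not universal. ∎

**Proof of Theorem 5.4.** One has $\mathcal T(jn\nu)/\mathcal T(j\nu)\to n^{-2}$. If $\nu\varepsilon$ tends to a complex number $\gamma$ along a sequence, the supplies therefore have the form (17), with

$$f(\theta)=\gamma\, n^{-2}e^{j(n-1)\theta}.$$

The Fejér integral

$$\int_0^\pi\frac{1-\cos((n-1)\phi)}{1-\cos\phi}\,d\phi=\pi|n-1|$$

gives $b=-|n-1|\,r$. The distortion locus is thus the circle of radius $\lambda=|\gamma|\,|n-1|/n^2$ centered at the origin.

If $\lambda>\lambda_*$, this circle is not contained in the closure of $\Omega$, by convexity. Theorem 5.3 then gives

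$$\limsup_{\nu\to\infty}\nu\varepsilon_n(\nu)\le\lambda_*n^2/|n-1| .$$

If the lower limit were smaller than this value, there would be a sequence of non-universal supplies with $\nu\varepsilon\to\gamma$ and $\lambda<\lambda_*$. Their locus would lie in $\Omega$, contrary to Theorem 5.3. ∎

**Remark 5.6.** The ambiguous motions of Proposition 4.5 and Theorem 5.4 lie outside the constant-load model of [6]. By Theorem 3.1, this is unavoidable for a zero-mean supply. Their loads have the period of the supply, and no bound on their amplitude is claimed that is uniform in the supply.

## 6 Conclusions

The rule that a non-zero supply frequency makes the sensorless IM observable has been examined globally. For known parameters, periodic supplies in the sense of Definition 2.1, and an unlimited observation time, its range of validity is as follows.

- It holds for every zero-mean supply if the load is constant or of known sign, or if $|\omega_e|\le1/\tau_r$. The speed bound is optimal.
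- Under arbitrary load, a supply gives observability exactly when it admits no periodic singular trajectory. Every balanced sinusoid of non-zero frequency has this property.
- Under arbitrary load, the tolerance of a balanced sinusoid to the harmonic of order $n\neq0,1$ is asymptotic to $\lambda_*n^2/(|n-1|\tau_r\omega_v)$ at high frequency.

The constant $\lambda_*$ is defined exactly by the scalar equation (15). Only the bounds $0.5<\lambda_*<0.921$ are proved for its numerical value.

## Appendix A: Proof of Lemma 5.2

**The value at $a=0$.** For $K>0$, the function $G_K$ is positive and decreasing, since $G=0$ solves (15) for $s\neq0$. Hence $\Lambda_K(0)=G_K(-\infty)-G_K(+\infty)$, with $0\le G_K(+\infty)\le K$.

For $s=-v<0$, put $G_K=2z^2$ with $z>0$. Then

$$\frac{dv}{dz}=2z+\frac{v^2}{2z},\qquad v(z_K)=0,\qquad z_K=\sqrt{K/2},$$

and $G_K(-\infty)=2z_\infty^2$, where $z_\infty$ is the blow-up point of $v$.

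This Riccati equation is solved by $v=-2zZ'/Z$, with $Z=\mathrm J_0+c_K\mathrm Y_0$. Here $\mathrm Y_0$ is the Bessel function of the second kind, and $c_K=-\mathrm J_0'(z_K)/\mathrm Y_0'(z_K)\to0$ as $K\to0$. For small $K$, the solution lies below the particular solution $-2z\mathrm J_0'/\mathrm J_0$, so $z_\infty\ge z_0$. On the other hand, $Z$ has a zero that tends to $z_0$. Thus $z_\infty\to z_0$, and $\Lambda_0(0)=2z_0^2$.

In the rest of the proof, $K=0$ and $F$ is evaluated along $G=G_0$. Put $A_-(v)=\int_{-v}^0F$ and $A_+(v)=\int_0^vF$, so that

$$G(-v)=A_-(v)-av,\qquad G(v)=av-A_+(v),\qquad\Lambda_0=\lim_{v\to\infty}(A_-+A_+).$$

By (16),

$$A_-'\ge2-v/q,\qquad A_+'\ge\min(0,a). \tag{22}$$

For $a\ge0$, (16) and (22) also give $0\le G(v)\le av$.

**The limit $a\uparrow1$.** Let $0\le a<1$ and write $Y=Y(-v)$. Since $Y\ge v$,

$$\frac{d}{dv}(Y-v)=1-a+\frac{v(Y-v)}{Y}\le1-a+(Y-v).$$

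Hence $Y\le v+(1-a)e^v$. Fix $S>6$. For $a$ close to $1$, one has $Y(-S)\le2S$, so

$$A_-(S)\le3S-S^2/2<0,\qquad A_+(S)\le S .$$

The function $A_-$ decreases while it is negative. Therefore $G(-v)\le-av$ for $v\ge S$. By the monotonicity and concavity of $F$,

$$A_-'+A_+'\le F(v,-av)+F(v,av)\le0\qquad(v\ge S).$$

Thus $\Lambda_0(a)\le4S-S^2/2$. Since $S$ is arbitrary, $\Lambda_0(a)\to-\infty$.

**A bound at $a=-1/2$.** By (22), $A_-(5)\ge5$ and $A_+(5)\ge-5/2$. Since $A_-$ increases while $G(-v)>0$, one has $G(-v)\ge v/2+5$ for $v\ge5$. Since $G'\ge-1/2$ wherever $G\le0$, one also has $G(v)\ge-v/2$. For $v\ge5$, it follows that

$$A_-'+A_+'\ge\frac{2v+20}{v^2+v+10}-\frac{2}{v-1}\ge0 .$$

Hence $\Lambda_0(-1/2)\ge5/2$.

**A bound at $a=1/2$.** Since $0\le G(v)\le v/2$,

$$A_+'\ge\frac{2v-4A_+}{v^2+v},\qquad\text{so}\qquad\Bigl(\frac{v^4A_+}{(v+1)^4}\Bigr)'\ge\frac{2v^4}{(v+1)^5}.$$

Integration gives $A_+(v)\ge2\ln v-25/6+o(1)$.

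By (22), $A_-(3)\ge3$. Since $A_-$ increases while $A_->v/2$, one has $A_-(6)\ge3$, that is, $G(-6)\ge0$. For $v\ge6$, it follows that $G(-v)\ge g(v)$, where

$$g'=-\tfrac12+F(v,g),\qquad g(6)=0 .$$

The function $0$ satisfies this differential equation with $\ge$. The function $6-v$ satisfies it with $\le$, because $v^2-10v+60\ge0$. So $6-v\le g\le0$.

Let $A=g+v/2$. Then $A\le A_-$, $A(6)=3$, and

$$A'\ge\frac{4A-2v}{v^2-2v},\qquad\text{so}\qquad\Bigl(\frac{v^2A}{(v-2)^2}\Bigr)'\ge-\frac{2v^2}{(v-2)^3}.$$

Integration from $6$ gives $A(v)\ge-2\ln v+9/2+2\ln4+o(1)$. Hence

$$\Lambda_0(1/2)\ge\tfrac13+2\ln4>\tfrac52 .$$

**Bounds on $\lambda_*$.** The point $(0,\Gamma(0))$ is not in $\Omega$, so $\lambda_*\le z_0^2/(2\pi)=0.9204\ldots$

The two previous bounds give $\Gamma(\pm1/2)\ge5/(8\pi)>0.195$. By concavity, $\Gamma(a)\ge0.92-1.45|a|$ for $|a|\le1/2$. If $a^2+b^2\le1/4$, then

$$b+1.45|a|\le\tfrac12\sqrt{1+1.45^2}<0.89 .$$

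The closed disc of radius $1/2$ is therefore contained in the open set $\Omega$, and $\lambda_*>1/2$. ∎
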